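# A short proof of the consistency of the ladle estimator under a nondegeneracy condition

Claude

*Autonomous unpublished manuscript*

## 1 The problem and the result

**The problem.** The ladle estimator of Luo & Li (2016) estimates the rank $d$ of a positive semi-definite $p\times p$ matrix $M$. It starts from a symmetric estimator $\hat M$, computed from the first $n$ terms of an i.i.d. sequence $S=(U_1,U_2,\ldots)$, and from its bootstrap version $M^*$. It has three ingredients.

- **Eigenvalues.** Let $\hat\lambda_1\ge\cdots\ge\hat\lambda_p$ be the eigenvalues of $\hat M$, with orthonormal eigenvectors $\hat v_1,\ldots,\hat v_p$ chosen by any measurable rule. Define $\lambda_i^*,v_i^*$ from $M^*$, and $\lambda_i$ from $M$, in the same way.

- **Eigenvector variability.** With $\hat B_k=(\hat v_1,\ldots,\hat v_k)$ and $B_k^*=(v_1^*,\ldots,v_k^*)$, put
$$D_0=0,\qquad D_k=1-|\det(\hat B_k^{\mathsf T}B_k^*)|\quad(1\le k<p).$$
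Let $f_n^0(k)$ be the average of $D_k$ over $n$ bootstrap samples, drawn independently given $S$.

- **The ladle.** The estimator $\hat d$ minimizes, over $k=0,\ldots,p-1$,
$$g_n(k)=\frac{f_n^0(k)}{a_n}+\frac{\hat\lambda_{k+1}}{b_n},\qquad a_n=\alpha+\sum_{i=0}^{p-1}f_n^0(i),\quad b_n=\beta+\sum_{i=1}^p\hat\lambda_i .$$
Here $\alpha,\beta\ge0$ are constants, and $\hat d$ is arbitrary if a denominator vanishes. We follow the presentation version of Luo & Li's paper, in which $\alpha=\beta=0$.

Their main theorem assumes asymptotic linearity, self-similarity and uniform integrability, and asserts for $d<p-1$ that
$$\mathrm{pr}\Big\{\lim_{n\to\infty}\mathrm{pr}(\hat d=d\mid S)=1\Big\}=1. \tag{1}$$

**The result.** We prove (1) from these three assumptions and two further conditions.

- The first-order error of $\hat M$ is not block diagonal on $\ker M$ (Assumption 4). This is automatic when the asymptotic covariance matrix is nonsingular.
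- If $\beta=0$, then $M\ne0$.

Neither condition can simply be deleted. Section 6 shows that the statement without them is false, when uniform integrability is read as a moment condition on the estimation errors. What we prove is therefore a corrected statement. The whole proof is in Sections 4 and 5.

Section 7 weakens the first condition, excluding only errors that are scalar on $\ker M$. The price is either convergence in probability or a stronger use of uniform integrability. Estimators that are themselves positive semi-definite, such as those of sliced inverse regression and directional regression, satisfy neither form of the condition. Our first counterexample is an estimator of this kind.

## 2 Previous solution I: iterated-logarithm rates

- **The route of Luo & Li.** Building on Ye & Weiss (2003), they first describe $f_n(k)=f_n^0(k)/a_n$ at every $k$. With $c_n=(\log\log n)^{-2}$, it is $O_P(c_n^{-1}n^{-1})$ when $\lambda_k>\lambda_{k+1}$, and at least of order $c_n$ when $\lambda_k=\lambda_{k+1}$. (The latter is printed as $O_P(c_n)$, but must be a lower bound because their $f_n(k)$ sum to 1.) They then deduce (1). Later extensions adopt their assumptions or their argument; see Ying & Yu (2020) and arXiv:1909.11948.

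- **Pros and cons.** Pros: the whole curve is described. Cons: an almost constant lower bound is needed for almost every $S$, even at sample sizes where tied eigenvalues are estimated unusually far apart. Consistency requires much less.

The presentation version contains no proofs, and we have not consulted the journal's, so our comparison is with the route just described. We recall, without having checked, that the journal version assumes a nonsingular asymptotic covariance matrix and takes $\alpha=\beta=1$. Theorem 2 covers that formulation.

## 3 Previous solution II: perturbation bounds

- **Upper bounds.** Davis & Kahan (1970) bound the rotation of an eigenspace by the perturbation divided by an eigenvalue gap. Lemma 1(a) is essentially the variant of Yu, Wang & Samworth (2015).

- **Lower bounds.** The sine of the angle between a vector and an eigenvector is at least the vector's residual divided by the spread of the spectrum; see Parlett (1998, Chapter 11). Lemma 1(b) is a subspace version of this classical idea.

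- **Pros and cons.** Pros: these bounds are deterministic and need no expansion. Cons: the upper bound says nothing at a tie, and the lower bound is too weak there, because the spread of the whole spectrum does not shrink with $n$.

## 4 New method: a lower bound with a local spread

The proof rests on the following observation.

> **The matrix $M^*$ commutes with its own spectral projections. So if the bootstrap error couples two eigenvectors of $\hat M$ on opposite sides of $k$, the leading $k$-dimensional eigenspace must move. Only the two corresponding eigenvalues enter the bound.**

Write $\Delta=M^*-\hat M$, and let $\|\cdot\|$ be the Euclidean or operator norm. We use Weyl's inequality: the $i$th largest eigenvalues of symmetric matrices $A$ and $B$ differ by at most $\|A-B\|$.

**Lemma 1** *For any symmetric $\hat M$ and $M^*$, and $1\le i\le k<j\le p$,*

*(a)* $\ (\hat\lambda_k-\hat\lambda_{k+1})^2D_k\le p^2\|\Delta\|^2$;

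*(b)* $\ (\hat v_j^{\mathsf T}\Delta\hat v_i)^2\le 2D_k\,(\hat\lambda_i-\hat\lambda_j+2\|\Delta\|)^2$.

*Proof.* Let $1\ge\sigma_1\ge\cdots\ge\sigma_k\ge0$ be the singular values of $\hat B_k^{\mathsf T}B_k^*$, so that $D_k=1-\prod_l\sigma_l$.

(a) We have
$$D_k\le1-\prod_l\sigma_l^2\le\sum_l(1-\sigma_l^2)=\sum_{r\le k<s}(\hat v_s^{\mathsf T}v_r^*)^2 .$$
Since $(\lambda_r^*-\hat\lambda_s)\hat v_s^{\mathsf T}v_r^*=\hat v_s^{\mathsf T}\Delta v_r^*$, Weyl's inequality gives $(\hat\lambda_r-\hat\lambda_s)|\hat v_s^{\mathsf T}v_r^*|\le2\|\Delta\|$. The sum has at most $p^2/4$ terms, and (a) follows.

(b) Let $P=B_k^*B_k^{*\mathsf T}$ and $Q=I-P$. A unit vector in either of $\mathrm{span}(\hat B_k)$ and $\mathrm{span}(B_k^*)$ has a projection of length at least $\sigma_k$ on the other. Hence, for unit vectors $u\in\mathrm{span}(\hat B_k)$ and $w\perp\mathrm{span}(\hat B_k)$,
$$\max(\|Qu\|^2,\|Pw\|^2)\le1-\sigma_k^2\le2(1-\sigma_k)\le2D_k. \tag{2}$$
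Take $u=\hat v_i$, $w=\hat v_j$ and $A=M^*-\hat\lambda_jI$. Because $A$ commutes with $Q$,
$$w^{\mathsf T}\Delta u=w^{\mathsf T}Au=(Pw)^{\mathsf T}Au+(Aw)^{\mathsf T}Qu .$$
Now use (2), $\|Au\|\le\hat\lambda_i-\hat\lambda_j+\|\Delta\|$ and $\|Aw\|\le\|\Delta\|$. ∎

## 5 Asymptotic theory

We use the following notation:

- $E_n$ is the sample average, and $E^*$ is expectation given $S$;
- $\delta_n=\|\hat M-M\|$ and $\eta_n=\delta_n+\|\Delta\|$;
- $W_n=n^{1/2}\Delta$ and $m_n(k)=E^*D_k$.

The first three assumptions are those of Luo & Li.

- **Assumption 1 (asymptotic linearity).** $\hat M=M+E_nH+R_n$, where $H=H(U)$ is symmetric and square integrable with mean 0, and $R_n=o_P(n^{-1/2})$.

- **Assumption 2 (self-similarity).** For almost every $S$, the conditional law of $W_n$ converges to that of a centred Gaussian matrix $W$ with the same covariances as $H$.

- **Assumption 3 (uniform integrability).** If a nonnegative sequence $Z_n$ occurring in the argument is $O_P(r_n)$, then $EZ_n$ is finite and $O(r_n)$.

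  This cannot be meant for all sequences: it fails for $Z_n=nI(A_n)$ with $\mathrm{pr}(A_n)=n^{-1/2}$. Theorem 2 uses it for the single sequence $Z_n=\eta_n^8$. That instance holds, for example, for a sample mean of matrices with finite eighth moments.

Say that $H$ *splits* a subspace $N$ if $N$ is the orthogonal sum of nonzero subspaces $N_1,N_2$ such that $w^{\mathsf T}Hu=0$ almost surely for all $u\in N_1$, $w\in N_2$.

- **Assumption 4 (nondegeneracy).** $H$ does not split $\ker M$.

  For orthonormal $u,w$, the quantity $w^{\mathsf T}Hu$ is a nonzero linear function of $\mathrm{vech}(H)$. So if $\mathrm{var}\{\mathrm{vech}(H)\}$ is nonsingular, $H$ splits no subspace.

The first theorem turns Lemma 1 into bounds on the mean variability.

**Theorem 1** *Let $1\le k<p$. Fix an $S$ for which $\delta_n\to0$ and the convergence in Assumption 2 holds.*

*(a) If $\lambda_k>\lambda_{k+1}$, then $m_n(k)=O(E^*\|\Delta\|^2)$.*

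*(b) If $\lambda_k=\lambda_{k+1}$ and $H$ does not split the corresponding eigenspace $N$ of $M$, then*
$$\liminf_{n\to\infty}\,(1+n\delta_n^2)\,m_n(k)>0 .$$

*Proof.* Part (a) follows from Lemma 1(a), since $\hat\lambda_k-\hat\lambda_{k+1}\to\lambda_k-\lambda_{k+1}>0$.

For (b), suppose that $(1+n\delta_n^2)m_n(k)\to0$ along a subsequence. By compactness, we may assume that each $\hat v_i$ converges along it to some $v_i$. The $v_i$ are orthonormal and $Mv_i=\lambda_iv_i$. Those lying in $N$ span nonzero subspaces $N_1$ (indices $\le k$) and $N_2$ (indices $>k$), whose orthogonal sum is $N$.

Take any $v_i\in N_1$ and $v_j\in N_2$. Then $\hat\lambda_i-\hat\lambda_j\le2\delta_n$, so Lemma 1(b) and the Cauchy–Schwarz inequality give
$$(\hat v_j^{\mathsf T}W_n\hat v_i)^2\le8D_k(n^{1/2}\delta_n+\|W_n\|)^2\le8D_k(1+n\delta_n^2)(1+\|W_n\|^2).$$
Therefore, along the subsequence,
$$E\frac{(v_j^{\mathsf T}Wv_i)^2}{1+\|W\|^2}=\lim E^*\frac{(\hat v_j^{\mathsf T}W_n\hat v_i)^2}{1+\|W_n\|^2}\le\lim8(1+n\delta_n^2)m_n(k)=0 .$$
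The first equality holds because the ratio is a bounded continuous function of the two unit vectors and the matrix. Thus $v_j^{\mathsf T}Wv_i$ has variance 0, and so does $v_j^{\mathsf T}Hv_i$. This says that $H$ splits $N$, a contradiction. ∎

Beyond the rank, the variability is thus at least of order $(1+n\delta_n^2)^{-1}$, while the scree curve falls by at most order $\delta_n$. The variability dominates as soon as $\delta_n=o(n^{-1/3})$.

**Theorem 2** *Let $M$ be positive semi-definite of rank $d<p-1$, with $\beta+\mathrm{tr}(M)>0$. Under Assumptions 1–4, the ladle estimator satisfies (1).*

*Proof.* **Step 1: the means.** Assumption 1 gives $\delta_n=O_P(n^{-1/2})$. Assumption 2, averaged over $S$, gives $\|\Delta\|=O_P(n^{-1/2})$. By Assumption 3, $E\eta_n^8=O(n^{-4})$, so $\sum_nn^{8/3}E^*\eta_n^8$ has finite expectation. Its terms therefore tend to 0 for almost every $S$, and then
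$$\delta_n=o(n^{-1/3}),\qquad E^*\|\Delta\|^2=o(n^{-2/3}). \tag{3}$$
Fix such an $S$ at which Assumption 2 also holds. Since $1+n\delta_n^2=o(n^{1/3})$, Theorem 1 yields
$$n^{2/3}m_n(d)\to0,\qquad n^{1/3}m_n(k)\to\infty\quad(d<k<p). \tag{4}$$
When $d=0$, the first limit holds because $D_0=0$.

**Step 2: the averages.** As $0\le D_k\le1$, the conditional variance of $f_n^0(k)$ is at most $m_n(k)/n$. For $k>d$, Chebyshev's inequality gives
$$\mathrm{pr}\{f_n^0(k)<m_n(k)/2\mid S\}\le4/\{nm_n(k)\}\to0 .$$
Apply Markov's inequality at $k=d$. With conditional probability tending to 1, we then have
$$f_n^0(d)\le n^{-2/3},\qquad f_n^0(k)\ge2n^{-1/3}\quad(d<k<p). \tag{5}$$

**Step 3: the minimum.** Note that $b_n\to\beta+\mathrm{tr}(M)>0$ and $f_n^0(d+1)\le a_n\le\alpha+p$. On the event (5), for all large $n$,
$$g_n(k)-g_n(d)\ \ge\ \begin{cases}(\lambda_d-2\delta_n)/b_n-n^{-1/3}, & k<d,\\[2pt] n^{-1/3}/(\alpha+p)-2\delta_n/b_n, & k>d.\end{cases}$$
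By (3), both bounds are eventually positive, so $d$ is the unique minimizer. ∎

Two remarks, not needed for the proof, relate it to Section 2.

- **The role of Assumption 3.** It enters only through (3). If $R_n=o(n^{-1/3})$ almost surely, the law of the iterated logarithm gives the first half of (3). It is then enough to apply Assumption 3 to $\|\Delta\|^2$ given $S$.

- **The rates of Luo & Li.** Suppose Assumption 3 is also applied to $\|\Delta\|^2$ given $S$, and to $\exp\{\exp(n\|R_n\|^2)\}$. The first use gives $E^*\|\Delta\|^2=O(n^{-1})$. The second gives $n\|R_n\|^2\le\log(2\log n)$ eventually, by Markov's inequality and the Borel–Cantelli lemma. The law of the iterated logarithm then gives $n\delta_n^2=O(\log\log n)$ almost surely.

  Now apply Theorem 1, the argument of Step 2, and the bounds on $a_n$. At a gap, $f_n(k)=O_P(n^{-1}\log\log n)$ given $S$. At a tie whose eigenspace $H$ does not split, $f_n(k)\ge c/\log\log n$ with conditional probability tending to 1, for some $c=c(S)>0$. These bounds imply the rates quoted in Section 2.

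## 6 Two counterexamples

In both examples, Assumption 1 is immediate, and Assumption 2 is the bootstrap central limit theorem for a mean (Bickel & Freedman, 1981). The data are bounded or Gaussian, so Assumption 3 holds for every positive power of $\eta_n$.

- **Example 1: Assumption 4 cannot be deleted.** Let $U$ be uniform on $[-1/2,1/2]$, with sample mean $\bar U$, and let
$$\hat M=\begin{pmatrix}3&\bar U&0&0\\ \bar U&2&0&0\\0&0&2/n&0\\0&0&0&1/n\end{pmatrix},\qquad M=\mathrm{diag}(3,2,0,0).$$
Here $d=2<p-1$. The upper block has eigenvalues at least $3/2$. For $n\ge2$ and $k=2,3$, the first $k$ eigenvectors of both $\hat M$ and $M^*$ therefore span the first $k$ coordinate axes.

  Hence $f_n^0(2)=f_n^0(3)=0$, while $\hat\lambda_4<\hat\lambda_3$. So $g_n(3)<g_n(2)$ whenever $a_n>0$. This holds unless all the bootstrap means equal $\bar U$, an event whose probability tends to 0. Thus $\mathrm{pr}(\hat d=d)\to0$.

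- **Example 2: $M=0$ must be excluded when $\beta=0$.** Let $p=2$, $M=0$ and $\hat M=E_nH$, where the three distinct entries of $H$ are independent standard normal variables. Assumption 4 holds, and $a_n>0$ with probability tending to 1 by Step 2. Since $f_n(0)=0$ and $f_n(1)\le1$,
$$g_n(1)-g_n(0)\le 2\hat\lambda_2/(\hat\lambda_1+\hat\lambda_2).$$
This is negative when $\hat\lambda_2<0<\hat\lambda_1+\hat\lambda_2$. That event has a positive probability that does not depend on $n$, so (1) fails.

## 7 A weaker nondegeneracy condition

Call $H$ *scalar on* $\ker M$ if, almost surely, $u^{\mathsf T}Hu$ is the same for all unit vectors $u\in\ker M$. This is the extreme way for Assumption 4 to fail, and Example 1 shows that it cannot be allowed in general.

It occurs whenever $\hat M$ is positive semi-definite. Indeed, for $u\in\ker M$ the centred normal limit of $n^{1/2}u^{\mathsf T}\hat Mu\ge0$ must vanish. For such estimators, consistency depends on terms that Assumptions 1–3 do not describe. All other cases are covered by the following result.

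**Proposition 1** *In Theorem 2, replace Assumption 4 by the condition that $H$ is not scalar on $\ker M$. Then $\mathrm{pr}(\hat d=d)\to1$. If Assumption 3 is also applied to $m_n(k)^{-4}$ for $d<k<p$, then (1) holds.*

*Proof.* Fix $d<k<p$, a constant $K$, and $S$ as in Step 1. We claim that $m_n(k)$ is bounded away from 0 over all large $n$ with $n^{1/2}\delta_n\le K$. If not, the proof of Theorem 1(b) provides a subsequence of these $n$ with $m_n(k)\to0$ and $\hat v_i\to v_i$. It also shows that $H$ splits $\ker M$ into $N_1=\mathrm{span}(v_{d+1},\ldots,v_k)$ and $N_2=\mathrm{span}(v_{k+1},\ldots,v_p)$.

Take unit vectors $u\in N_1$ and $w\in N_2$, and let $\hat u,\hat w$ be the same linear combinations of the $\hat v_i$. Put $A=M^*-\lambda_k^*I$. With $P,Q$ as in Lemma 1, $PA$ and $-QA$ are positive semi-definite. Weyl's inequality gives $\|A\hat u\|,\|A\hat w\|\le2\eta_n$. By (2),
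$$\hat w^{\mathsf T}A\hat w-\hat u^{\mathsf T}A\hat u\le\hat w^{\mathsf T}PA\hat w-\hat u^{\mathsf T}QA\hat u\le4\eta_n(2D_k)^{1/2}.$$
Given $S$, we have $n^{1/2}\eta_n=O_P(1)$ and $D_k=o_P(1)$ along the subsequence. Hence
$$\hat w^{\mathsf T}W_n\hat w-\hat u^{\mathsf T}W_n\hat u\le2K+o_P(1).$$
The centred normal variable $w^{\mathsf T}Ww-u^{\mathsf T}Wu$ is therefore bounded above, so it vanishes. Thus $u^{\mathsf T}Hu=w^{\mathsf T}Hw$ almost surely for all such $u,w$. Together with the splitting, this makes $H$ scalar on $\ker M$, a contradiction. The claim follows.

Since $n^{1/2}\delta_n=O_P(1)$ and $K$ is arbitrary, the claim gives $m_n(k)^{-1}=O_P(1)$. So the second limit in (4) holds in probability. Applying Steps 2 and 3 along almost surely convergent subsequences gives $\mathrm{pr}(\hat d=d)\to1$.

If also $E\{m_n(k)^{-4}\}=O(1)$, then $\sum_n\{n^{1/3}m_n(k)\}^{-4}$ has finite expectation. Now (4) holds almost surely, and Steps 2 and 3 give (1). ∎

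Bounding a negative moment is a much stronger use of Assumption 3 than the one in Section 5. Assumption 4 makes it unnecessary.
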